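\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\LARGE Bayesian Estimation of Distributions and the\\[2pt]
Flatness of Models with Bounded Likelihood Ratios}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{A density can be estimated from $n$ samples by the posterior mean, which may lie outside the model, or by the best member of the model. We determine when the second choice loses nothing to first order. The model is any closed set of densities uniformly bounded above and away from zero, the prior is any doubling measure with that support, and the loss is any functional Bregman divergence comparable to total squared difference, such as relative entropy. No parameterization or smoothness is assumed. For almost every true density, the expected cost of staying in the model is $o(1/n)$ if and only if the model is asymptotically flat there. Flatness in turn implies local asymptotic normality. For an Ahlfors regular prior of dimension $D$, the cost is $o(1/n)$ almost everywhere if and only if $D$ is an integer and the model is rectifiable. A parallel criterion holds for the cumulative cost. It shows that no plug-in code attains the Bayesian redundancy $(D/2)\log n$ when $D$ is not an integer. The scaled uniform distribution is treated separately as a case study.}

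\section{Overview}

Frigyik, Srivastava and Gupta \cite{FSG} showed that the posterior mean of a random density minimizes the expected functional Bregman divergence. The mean usually lies outside the model, while an estimate of a parameter always produces a member of the model. In their study of scaled uniform distributions, the mean did markedly better than the best uniform distribution. They asked how restricting the set of allowed estimates affects estimation.

The comparison between these two kinds of estimate goes back to Aitchison \cite{Aitchison}. In a smooth parametric model both have relative entropy risk of order $1/n$, and Komaki \cite{Komaki96} showed that leaving the model gains only a curvature term of order $1/n^2$. Correspondingly, Bayesian mixtures and plug-in codes have the same leading redundancy in such models \cite{ClarkeBarron,Rissanen}. Finite-sample theories exist for particular families \cite{BGX,Komaki26}. Differences of first order are known at the singular points of analytic models \cite{Watanabe} and under misspecification \cite{GK}. The cumulative risk of the posterior mean is understood in great generality, in terms of the metric dimension of the prior \cite{HO}. We know of no general result that says which models allow a member of the model to match it.

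In this paper we answer that question for models whose densities are bounded above and away from zero, under a doubling prior. At almost every point, the cost of the restriction is negligible to first order exactly when the model is flat, meaning that small pieces of it look like pieces of finite-dimensional affine spaces. Sufficiency is easy, and the work lies in necessity. The hypothesis concerns a single prior, yet it forces the model to have an integer local dimension and a locally Gaussian likelihood. For Ahlfors regular priors it forces a Lipschitz parameterization with nonsingular Fisher information almost everywhere. In this setting, then, the regularity from which parametric asymptotics usually starts is necessary for parameter estimation to be as good as distribution estimation.

Section 2 defines flatness, gives examples, and relates it to other regularity conditions. Section 3 contains the two main theorems. Section 4 applies them to plug-in estimates and to the uniform family. That family has vanishing densities, so it lies outside the general theorems and is handled by direct calculation. Appendix A lists the results from metric geometry that we use, Appendix B establishes properties of the posterior mean, and Appendix C contains the remaining proofs.

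\section{Flatness of a Model}

Let $\nu$ be a probability measure such that $L^2(\nu)$ is separable. Write $\norm{\cdot}$ for the $L^2(\nu)$ norm and $B(f,r)$ for its closed balls. Fix $b>1$, and let $\A$ be the set of probability densities $f$ with $1/b\le f\le b$. Throughout, the model $\M$ is a closed subset of $\A$, and the prior $\Pi$ is a Borel probability measure on $\M$ that is \emph{doubling}:
\[
0<\Pi(B(f,2r))\le C_\Pi\,\Pi(B(f,r))\qquad (f\in\M,\ r>0).
\]
This makes $\M$ compact and finite-dimensional in the metric sense. Its linear span may have infinite dimension. The prior is \emph{Ahlfors regular of dimension $D>0$} if $\Pi(B(f,r))/r^D$ is bounded above and away from zero for $f\in\M$ and $0<r\le1$.

\begin{definition}[Flatness]
For $f\in\M$ and $r>0$, let
\[
\beta(f,r)=\frac1r\,\inf_V\ \max\Big\{\sup_{g\in\M\cap B(f,r)}\dist(g-f,V),\ \sup_{v\in V,\ \norm v\le r}\dist(f+v,\M)\Big\},
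\]
where $V$ ranges over the finite-dimensional subspaces of $L^2(\nu)$. The model is \emph{flat at $f$} if $\beta(f,r)\to0$ as $r\to0$.
\end{definition}

This is a version of the bilateral $\beta$-number of David and Semmes \cite{DS}, which originates with Jones \cite{Jones}. Here the dimension of $V$ is left free. The function $\beta$ is at most $1$ and is upper semicontinuous in $f$. Using one subspace for two balls gives
\begin{equation}\label{eq:scale}
\beta(f',r')\le \frac{2r}{r'}\,\beta(f,r)\qquad\mbox{if } \norm{f'-f}+r'\le r .
\end{equation}

\subsection{Examples}
In each example, $\theta$ ranges over a cube in $\R^d$, and its prior density is bounded above and away from zero.

\subsubsection{Smooth Families}
Let $\theta\mapsto f_\theta$ be an injective, continuously differentiable map into $L^2(\nu)$ with injective derivative. The prior is Ahlfors regular of dimension $d$, and the model is flat at every interior parameter value.

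\subsubsection{Jumps and Cusps}\label{sec:rough}
Suppose that
\begin{equation}\label{eq:snow}
\norm{f_\theta-f_{\theta'}}\asymp|\theta-\theta'|^{\alpha},\qquad 0<\alpha<1 .
\end{equation}
A moving jump gives $\alpha=1/2$. A moving cusp, $f_\theta(x)\propto1+|x-\theta|^{\gamma}$ with $0<\gamma<1/2$, gives $\alpha=\gamma+1/2$. These are classical nonregular families \cite{IH}. The prior is Ahlfors regular of dimension $d/\alpha$.

Here $\beta$ is bounded away from zero at all small scales. To see this, suppose that $\beta(f,r)<\epsilon$ with $r$ and $\epsilon$ small. Then $V\ne\{0\}$. Following a segment in $V$, we can join two points of $\M$ at distance at least $r/2$ by $\lceil1/\epsilon\rceil$ steps in $\M$ of length at most $3\epsilon r$. By \eqref{eq:snow}, $r^{1/\alpha}\le C\epsilon^{-1}(\epsilon r)^{1/\alpha}$, which bounds $\epsilon$ from below.

\subsubsection{A Flat Family with Infinite Fisher Information}
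For the cusp with $\gamma=1/2$ on a circle, $\norm{f_{\theta+t}-f_\theta}^2\sim ct^2\log(1/|t|)$. The rescaled distances converge to those of the real line. An isometric copy of the line in a Hilbert space is a straight line, so this model is flat at interior points, although its Fisher information is infinite. The prior is doubling but not Ahlfors regular.

\subsection{Relationship to Other Regularity Conditions}
Flatness has a statistical consequence and a geometric one.

\begin{proposition}[Flatness Implies Local Asymptotic Normality]\label{prop:lan}
Let $\M$ be flat at $f$, and let $X_1,X_2,\ldots$ be independent with density $f$. Let $g_n\in\M$ satisfy $\norm{g_n-f}=O(n^{-1/2})$, and put $v_n=\sqrt n\,(g_n-f)/f$. Then
\[
\sum_{i=1}^n\log\frac{g_n}{f}(X_i)=\frac1{\sqrt n}\sum_{i=1}^n v_n(X_i)-\frac12\int v_n^2f\,d\nu+o_P(1),
\]
and the sum on the right satisfies Lindeberg's condition.
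\end{proposition}

For an integer $D$, a set is \emph{$D$-rectifiable} if, apart from a set of zero $D$-dimensional Hausdorff measure, it is a countable union of Lipschitz images of subsets of $\R^D$.

\begin{proposition}[Flatness and Rectifiability]\label{prop:rect}
Let $\Pi$ be Ahlfors regular of dimension $D$. If $D$ is not an integer, then $\beta(f,r)$ is bounded away from zero for $f\in\M$ and $r\le1$. If $D$ is an integer, then the flat points form a $D$-rectifiable set, and $\M$ is flat at $\Pi$-almost every point of any $D$-rectifiable subset.
\end{proposition}

The rectifiability statement is an application of a theorem of Bate \cite{Bate}, which extends the Marstrand--Mattila criterion \cite{Mattila} to metric spaces.

\section{Minimum Expected Bregman Divergence within the Model}

Let $\phi$ be a continuous convex functional on $\A$ whose directional derivative $\delta\phi[g;\cdot]$ is given by a bounded linear functional on $L^2(\nu)$. Its functional Bregman divergence \cite{FSG} is
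\[
d_\phi[f,g]=\phi[f]-\phi[g]-\delta\phi[g;f-g].
\]
We assume that $d_\phi$ is jointly continuous and that, for some $C_\phi$,
\begin{equation}\label{eq:comp}
C_\phi^{-1}\norm{f-g}^2\le d_\phi[f,g]\le C_\phi\norm{f-g}^2\qquad(f,g\in\A).
\end{equation}
This covers total squared difference, relative entropy, and every $\phi[f]=\int s(f)\,d\nu$ with $s''$ continuous and positive on $[1/b,b]$. It also covers twice continuously differentiable functionals that are not pointwise, provided that the second variation is uniformly bounded and uniformly strongly positive on $L^2(\nu)$.

Let $F$ have law $\Pi$, and given $F=f$ let $X_1,X_2,\ldots$ be independent with density $f$. Write $E_f$ for expectation given $F=f$, and $E$ for the joint expectation. Let $\Pi_n$ be the posterior after $n$ samples, and let $q_n=\int g\,\Pi_n(dg)$ be its mean. The \emph{cost of restriction} is
\[
\Delta_n=\min_{g\in\M}\int d_\phi[f,g]\,\Pi_n(df)-\min_{g\in\A}\int d_\phi[f,g]\,\Pi_n(df).
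\]
The second minimum is attained at $q_n$. Both minima have expectation $O(1/n)$, by Lemma \ref{lem:loc}. The number $E\Delta_n$ is the difference between the Bayes risks of the best restricted and the best unrestricted estimate.

\begin{theorem}[Cost of Restriction]\label{thm:point}
Let $\M\subset\A$ be closed, let $\Pi$ be doubling on $\M$, and let $d_\phi$ satisfy \eqref{eq:comp}. Then for $\Pi$-almost every $f$,
\[
\lim_{n\to\infty} n\,E_f\Delta_n=0\quad\Longleftrightarrow\quad \M\mbox{ is flat at }f .
\]
The implication from right to left holds at every $f\in\M$.
\end{theorem}

The exceptional null set cannot be removed. A line segment of densities has $\Delta_n=0$, but it is not flat at its endpoints.

A model may be nearly flat at some scales and not at others. The second theorem accounts for this.

\begin{theorem}[Cumulative Cost of Restriction]\label{thm:cum}
Under the assumptions of Theorem \ref{thm:point}, the following are equivalent along any sequence of integers $n\to\infty$:
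\[
\sum_{t=1}^nE\Delta_t=o(\log n),
\qquad\qquad
\sum_{t=1}^n\frac1t\int\beta(f,t^{-1/2})\,\Pi(df)=o(\log n).
\]
\end{theorem}

Theorem \ref{thm:point} and Proposition \ref{prop:rect} together give the next statement.

\begin{corollary}[Rectifiability Is Necessary and Sufficient]\label{cor:rect}
Assume in addition that $\Pi$ is Ahlfors regular of dimension $D$. Then $E_f\Delta_n=o(1/n)$ for $\Pi$-almost every $f$ if and only if $D$ is an integer and $\M$ is $D$-rectifiable.
\end{corollary}

A rectifiable model is covered, up to a null set, by countably many bi-Lipschitz charts. In each chart, $\theta\mapsto\sqrt{f_\theta}$ is differentiable in $L^2(\nu)$ almost everywhere, with injective derivative (Appendix A). So the Fisher information exists and is nonsingular almost everywhere.

The proof of necessity has three parts. First, an adversary chooses the law of each new observation so as to expose the weaknesses of the current posterior mean. The regret bound for Bayesian prediction then forces the mean to dominate, approximately, any prescribed geometric mean of nearby densities. If the cost of restriction is small, some member of the model does the same. Second, this one-sided convexity gives a dichotomy: near an approximate disc of dimension $k$, either the model is nearly flat or it contains an approximate disc of dimension $k+1$. Third, the doubling condition bounds $k$ and carries the conclusion to typical points.

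\section{Bayesian Estimation of Parameters and of Distributions}

A \emph{plug-in estimate} is any measurable $\hat g_t(X_1,\ldots,X_t)$ with values in $\M$. Maximum likelihood estimates and Bayesian parameter estimates are examples. With $\KL$ denoting relative entropy, the average redundancy of a sequence of estimates is
\[
R_n(\hat g)=\sum_{t=0}^{n-1}E\,\KL(F\,\|\,\hat g_t).
\]

\begin{corollary}[Redundancy of Plug-in Codes]\label{cor:code}
Let $\M\subset\A$ be closed, and let $\Pi$ be Ahlfors regular of dimension $D$. The posterior means have $R_n(q)=\frac D2\log n+O(1)$.
\begin{enumerate}
\item If $D$ is an integer and $\M$ is $D$-rectifiable, some plug-in sequence has $R_n=(\frac D2+o(1))\log n$.
\item If $D$ is not an integer, or if the model is as in Section \ref{sec:rough}, there is $c>0$ such that every plug-in sequence has $R_n\ge(\frac D2+c)\log n$ for all large $n$.
\end{enumerate}
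\end{corollary}

The leading term for the posterior means is known \cite{HO}. The contribution here is the comparison with all plug-in sequences.

\subsection{Case Study: The Scaled Uniform Distribution}

\subsubsection{The Exact Cost}
Let $u_\theta$ be the uniform Lebesgue density on $[0,\theta]$. Following \cite{FSG}, use total squared difference and the measure $d\theta/\theta$, and let $X_{\max}$ be the largest observation. We have
\[
\int(u_\theta-u_{\theta'})^2dx=\Big|\frac1\theta-\frac1{\theta'}\Big|.
\]
Under the posterior, $Y=X_{\max}/\theta$ has distribution function $y^n$ on $[0,1]$. Let $Y'$ be an independent copy. The posterior risk of the mean density is
\[
\frac{E|Y-Y'|}{2X_{\max}}=\frac{n}{(n+1)(2n+1)X_{\max}} .
\]
The best uniform density corresponds to the median $2^{-1/n}$ of $Y$, as found in \cite{FSG}. Its posterior risk is
\[
\frac{E|Y-2^{-1/n}|}{X_{\max}}=\frac{n\,(1-2^{-1/n})}{(n+1)X_{\max}} .
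\]
For every data set, the ratio of the two risks is therefore
\[
(2n+1)(1-2^{-1/n})\longrightarrow2\log2\approx1.386 .
\]
The advantage of the unrestricted estimate persists as the sample grows.

\subsubsection{Adding a Background}
Now take $f_\theta=\frac12u_\theta+\frac12u_2$, with $\theta$ uniform on $[1,2]$. Relative to the uniform probability on $[0,2]$, these densities lie between $1/2$ and $3/2$, and \eqref{eq:snow} holds with $\alpha=1/2$. The model has one parameter, has dimension $D=2$, and is nowhere flat. By Corollary \ref{cor:code}, the posterior mean has redundancy $\log n+O(1)$, while every method of estimating $\theta$ has redundancy at least $(1+c)\log n$ for large $n$. So an integer dimension is not enough.

\section{Further Discussion and Open Questions}

Under our assumptions, whether it pays to first order to estimate a distribution rather than a parameter is decided by the local geometry of the model. The answer is the same for every divergence satisfying \eqref{eq:comp}.

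Some assumption of finite dimension is needed, because a convex model has $\Delta_n=0$ however many dimensions it has. The lower bound on the densities is used at several points of the proof, above all to show that small pieces of the model have small amplitude. We do not know whether the theorems extend to models with varying supports, although the case study is consistent with such an extension.

The constant $c$ in Corollary \ref{cor:code} comes from a compactness argument, and an explicit value would be useful. It is also open whether the finiteness of $\sum_tE\Delta_t$ is governed by a square sum of $\beta$-numbers, as the length of a curve is in \cite{Jones}.

\appendix

\section{Relevant Definitions and Results from Metric Geometry}

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on $b$, $C_\Pi$, $C_\phi$ and, where it is assumed, the Ahlfors regularity of $\Pi$. A subscript indicates further dependence. Integrals with no stated measure are taken against $\nu$.

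\medskip\noindent{\bf Doubling measures} \cite{Heinonen}.
A ball of radius $Ar$ in $\M$, with $A\ge1$, has at most $CA^C$ times the measure of the concentric ball of radius $r$. It contains at most $CA^C$ points that are $r$-separated. Almost every point of a Borel set is a density point of that set. An Ahlfors regular measure of dimension $D$ is comparable to the Hausdorff measure $\mathcal H^D$ on $\M$.

\medskip\noindent{\bf Lipschitz maps} \cite{BL,Kirchheim,Mattila}.
A Lipschitz map from a subset of $\R^m$ into a Hilbert space has a Lipschitz extension to $\R^m$, which is differentiable almost everywhere. If the target is $\R^m$, the points where the derivative is missing or singular have an image of measure zero. A $D$-rectifiable Borel set is, up to an $\mathcal H^D$-null set, a countable union of bi-Lipschitz images of compact subsets of $\R^D$.

\medskip\noindent{\bf Bate's theorem} \cite{Bate}.
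We use the following special case. Let $D$ be an integer, and let $S$ be a Borel subset of a complete metric space with $\mathcal H^D(S)<\infty$. Suppose that, at $\mathcal H^D$-almost every point of $S$, the lower $D$-density of $S$ is positive and every tangent metric measure space of $\mathcal H^D|_S$ is supported on an isometric copy of $\R^D$. Then $S$ is $D$-rectifiable.

\medskip\noindent{\bf Ultrapowers} \cite{BL}.
Fix a nonprincipal ultrafilter on the positive integers. Limits in $j$ are taken along it, and ``for most $j$'' means for a set of $j$ that belongs to it. Bounded sequences $(v_j)$ in $L^2(\nu)$, modulo those with $\lim\norm{v_j}=0$, form a Hilbert space $H$. The class of $(v_j)$ is written $[v_j]$, the inner product is $\lim\int v_jw_j$, and the norm is written $|\cdot|$. For any sets $S_j\subset L^2(\nu)$, the classes $[v_j]$ with $v_j\in S_j$ form a closed subset of $H$.

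\section{Properties of the Posterior Mean}

Fix a jointly measurable version of $(g,x)\mapsto g(x)$, $g\in\M$, with values in $[1/b,b]$. The map $g\mapsto\log g$ is $b$-bi-Lipschitz on $\A$. For $g,g'\in\A$ and any density $\xi\in L^2(\nu)$,
\begin{gather}
\frac{\norm{g-g'}^2}{4b}\le\int(\sqrt g-\sqrt{g'})^2\le\KL(g\|g')\le b\norm{g-g'}^2,\label{eq:kl}\\
\int\xi\log\frac{g'}g\le\int\frac{(\xi-g)(g'-g)}g\le b\,\norm{\xi-g}\,\norm{g'-g}.\label{eq:cross}
\end{gather}

\medskip\noindent{\bf 1. The cost as a distance.}
Since $\delta\phi[g;\cdot]$ is linear, we have the usual decomposition \cite{BGW}
\[
\int d_\phi[f,g]\,\Pi_n(df)=\int d_\phi[f,q_n]\,\Pi_n(df)+d_\phi[q_n,g].
\]
Hence $\Delta_n=\min_{g\in\M}d_\phi[q_n,g]$. Put $e_n=\dist(q_n,\M)$. By \eqref{eq:comp}, $\Delta_n\asymp e_n^2$, so we may work with $e_n$.

\medskip\noindent{\bf 2. Localization.}
The following estimates are standard in kind, and the proof uses Walker's square-root argument \cite{Walker}. Let $L_n(g)=\prod_{i\le n}(g/f)(X_i)$.

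\begin{lemma}\label{lem:loc}
For every $f\in\M$ and $n\ge1$,
\[
\Big|E_f\log\frac{\int L_n\,d\Pi}{\Pi(B(f,n^{-1/2}))}\Big|\le C,
\qquad
E_f\int\norm{g-f}^4\,\Pi_n(dg)\le\frac C{n^2}.
\]
\end{lemma}

\begin{proof}
Put $r=n^{-1/2}$, $B=B(f,r)$, and $S_m=\{g\in\M:2^mr<\norm{g-f}\le2^{m+1}r\}$ for $m\ge0$. Let $Z$ and $Z_m$ be the integrals of $L_n/\Pi(B)$ against $\Pi$ over $B$ and over $S_m$. Then $E_fZ=1$. By Jensen's inequality,
\[
E_fZ^{-1}\le\sup_{g\in\M\cap B}\Big(\int f^2/g\Big)^n\le e^b .
\]

Partition $S_m$ into at most $C$ cells, each contained in a ball of radius $2^{m-1}r$ centered in $S_m$. Let $S$ be a cell of positive measure. The ratio $\int_SL_{t+1}d\Pi/\int_SL_t\,d\Pi$ equals $(\bar g/f)(X_{t+1})$, where $\bar g$ is a mixture of members of $S$ determined by the past. Since $\norm{\bar g-f}\ge2^{m-1}r$, \eqref{eq:kl} gives $\int\sqrt{f\bar g}\le\exp(-c4^mr^2)$. Conditioning successively and summing over the cells, we get
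\[
E_fZ_m^{1/2}\le C^{m+1}e^{-c4^m}.
\]
Thus $E_f(Z+\sum_mZ_m)^{1/2}\le C$. With the bound on $E_fZ^{-1}$ and Jensen's inequality, this proves the first assertion.

Next, $\Pi_n(S_m)\le\min(1,Z_m/Z)\le(Z_m/Z)^{1/4}$. The Cauchy--Schwarz inequality gives $E_f\Pi_n(S_m)\le C^{m+1}e^{-c4^m}$, and the second assertion follows by summing over $m$.
\end{proof}

\noindent{\bf 3. Flatness bounds the cost.}
For every $f\in\M$ and $A\ge1$,
\begin{equation}\label{eq:upper}
n\,E_fe_n^2\le C\big(A^2\beta(f,An^{-1/2})^2+A^{-2}\big).
\end{equation}
To prove this, put $r=An^{-1/2}$, move all posterior mass outside $B(f,r)$ to $f$, and let $q'$ be the new mean. Lemma \ref{lem:loc} gives $E_f\norm{q_n-q'}^2\le C/(nA^2)$. Projecting $q'-f$ onto a nearly optimal subspace $V$ gives $\dist(q',\M)\le2r\beta(f,r)$. These two bounds yield \eqref{eq:upper}.

\medskip\noindent{\bf 4. Steering.}
The next lemma turns a small cost into a geometric property. The device of playing an adversary against exponential weights is the one used by Freund and Schapire to prove the minimax theorem \cite{FS}.

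\begin{lemma}\label{lem:steer}
Let $f\in\M$, $0<r\le1$, $A\ge1$ and $n=\lceil r^{-2}\rceil$. Let $\rho$ be a finitely supported probability measure on $\M\cap B(f,Ar)$, and let $\Xi$ be the set of all probability densities in $B(f,Ar)$. For $q\in\A$ define
\[
\Psi(q)=\sup_{\xi\in\Xi}\int\!\!\int\xi\log\frac gq\,d\nu\,\rho(dg).
\]
Then for every integer $\tau\ge2$,
\[
\min\Big\{1,\ \min_{\M}\frac{\Psi}{r^2}\Big\}
\le C_A\bigg[\frac{\log\tau}\tau+e^{bA^2\tau}\Big(\sum_{t=n}^{\tau n-1}E_fe_t^2\Big)^{1/2}\bigg].
\]
\end{lemma}

\begin{proof}
Call the left side $\mu$. Taking $\xi=f$ and using \eqref{eq:kl},
\begin{equation}\label{eq:coerce}
\Psi(q)\ge\norm{q-f}^2/(4b)-bA^2r^2 .
\end{equation}
We claim that for all $q\in\A$,
\begin{equation}\label{eq:near}
\mu r^2\le\Psi(q)+C_A\,r\dist(q,\M).
\end{equation}
This is clear if $\Psi(q)\ge r^2$. Otherwise \eqref{eq:coerce} places $q$ in $B(f,C_Ar)$, and then a nearest point $g\in\M$ to $q$ also lies in such a ball. By \eqref{eq:cross}, $\Psi(g)\le\Psi(q)+C_Ar\norm{q-g}$, which proves the claim.

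Define a law $Q$ for $X_1,\ldots,X_{\tau n}$ as follows. The first $n$ observations are independent with density $f$. For $n\le t<\tau n$, the conditional density of $X_{t+1}$ is some $\xi_t\in\Xi$ that attains $\Psi(q_t)$ to within $r^2/\tau$. We choose it measurably from a countable dense subset of $\Xi$. For any data, the posterior means satisfy
\[
\sum_{t=n}^{\tau n-1}\log q_t(X_{t+1})
=\log\int L_n(g)\prod_{t=n}^{\tau n-1}g(X_{t+1})\,\Pi(dg)-\log\int L_n\,d\Pi .
\]
Fix $g_0$ in the support of $\rho$. Restrict the first integral to $B_0=B(g_0,r/\tau)$ and apply Jensen's inequality. For $g\in\M\cap B_0$, \eqref{eq:kl} and \eqref{eq:cross} give
\[
E_Q\log L_n(g)\ge-C_A,\qquad \int\xi_t\log(g_0/g)\le C_Ar^2/\tau .
\]
Also $\Pi(B(f,r))\le C_A\tau^C\,\Pi(B_0)$ and $1\le nr^2\le2$. Lemma \ref{lem:loc} controls the term $\log\int L_n\,d\Pi$. Together these give
\[
E_Q\sum_{t=n}^{\tau n-1}\int\xi_t\log\frac{g_0}{q_t}\le C_A\log\tau .
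\]
Averaging over $g_0$, we find that the average over $t$ of $E_Q\Psi(q_t)$ is at most $C_Ar^2(\log\tau)/\tau$.

Since $\int\xi_t^2/f\le1+bA^2r^2$, the likelihood ratio of $Q$ against sampling from $f$ has second moment at most $e^{2bA^2\tau}$. By the Cauchy--Schwarz inequality, the average over $t$ of $E_Qe_t$ is at most $re^{bA^2\tau}(\sum_tE_fe_t^2)^{1/2}$. Now put $q=q_t$ in \eqref{eq:near}, take $E_Q$, and average over $t$.
\end{proof}

\section{Proofs}

\subsection{A Dichotomy}
Let $\mathcal N=\{\log g:g\in\M\}$. For $f\in\M$ and $r>0$ we use two terms.

For an integer $K\ge2$, the pair $(f,r)$ is \emph{$K$-good} if $r\le1/K$ and
\[
\sum_{t=n}^{Kn-1}E_fe_t^2\le\frac1K,\qquad n=\lceil r^{-2}\rceil .
\]

The pair $(f,r)$ \emph{has a $(k,\epsilon)$-disc} if there is a $k$-dimensional subspace $L\subset L^\infty(\nu)$ such that
\[
\norm v_\infty\le\epsilon\quad\mbox{and}\quad\dist(\log f+v,\mathcal N)\le\epsilon r
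\qquad\mbox{for all }v\in L\mbox{ with }\norm v\le r .
\]

Every pair has a $(0,\epsilon)$-disc. If $\epsilon\le1/8$, then $k\le C$ by the doubling property, because a $k$-dimensional ball of radius $r$ contains $2^k$ points that are $r/2$-separated. Discs also survive small changes of center and radius:
\begin{equation}\label{eq:move}
\begin{gathered}
\mbox{if $(f,r)$ has a $(k,\epsilon/4)$-disc, $f'\in\M\cap B(f,\epsilon r/(4b))$,}\\
\mbox{and $r/2\le r'\le r$, then $(f',r')$ has a $(k,\epsilon)$-disc.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:key}
There is $\epsilon_0\in(0,1/8]$, and for each $\epsilon>0$ there is $\delta(\epsilon)\in(0,1/2]$, with the following property. For every $0<\delta\le\delta(\epsilon)$ there is $K$ such that, whenever $(f,r)$ is $K$-good and has a $(k,\epsilon_0)$-disc, at least one of these statements holds:
\begin{enumerate}
\item[(i)] some $(f',r')$ with $f'\in\M\cap B(f,Kr)$ and $r/K\le r'\le r$ has a $(k+1,\epsilon_0/4)$-disc;
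\item[(ii)] $(f,\delta r)$ has a $(k,\epsilon)$-disc, and $\beta(f,\delta r/b)\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $\epsilon_0$ and $\delta(\epsilon)$ are specified below. If the assertion holds for one $K$, it holds for all larger $K$. Suppose it fails for some $\epsilon$ and $\delta$. Since $k$ is bounded, there are a fixed $k$ and $j$-good pairs $(f_j,r_j)$, each with a $(k,\epsilon_0)$-disc, for which (ii) fails and (i) fails with $K=j$.

\medskip\noindent{\bf Step 1: The limit set.}
Let $T\subset H$ consist of the vectors
\[
\eta=[(\log g_j-\log f_j)/r_j],\qquad g_j\in\M,\quad\norm{g_j-f_j}=O(r_j).
\]
The set $T$ is closed and contains $0$. By the doubling property, its closed bounded subsets are compact. For $\eta\in T$ and $u\in H$, put
\[
\eta^*=\Big[\frac{g_j-f_j}{r_j}\Big],\qquad
a(\eta)=\lim\frac{\KL(f_j\|g_j)}{r_j^2},\qquad
J_u(\eta)=\ip u\eta-a(\eta).
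\]
We have $\KL(f\|g)=\int f(e^\ell-1-\ell)$ with $\ell=\log(g/f)$ bounded. So $a$ is well defined and continuous, and $c|\eta|^2\le a(\eta)\le C|\eta|^2$. Moreover $|\eta^*|\le b|\eta|$. If $\eta'\in T$ corresponds to $(g_j')$, then
\begin{equation}\label{eq:self}
J_{\eta^*}(\eta)-J_{\eta^*}(\eta')=\lim\KL(g_j\|g_j')/r_j^2\ge c|\eta-\eta'|^2 .
\end{equation}

Define the \emph{amplitude} of $v\in H$ by
\[
\amp(v)=\inf\big\{\lim r_j\norm{v_j}_\infty:\ v=[v_j]\big\}.
\]
This is a seminorm with values in $[0,\infty]$. It is lower semicontinuous, because truncation is a contraction in $L^2(\nu)$. On $T$ it is at most $\Lambda=2\log b$.

Let $\mathcal P$ be the set of $p=[p_j]\in H$ with $p_j\ge0$ and $\int p_j=r_j$. Clearly $|\ip pv|\le\amp(v)$. For $\eta\in T$ we have
\begin{equation}\label{eq:dual}
\amp(\eta)=\sup_{p\in\mathcal P}|\ip p\eta| .
\end{equation}
Indeed, let $\alpha$ exceed the supremum, and let $S_j=\{\log(g_j/f_j)>\alpha\}$. If $\lim\nu(S_j)/r_j^2>0$, then $p=[r_j1_{S_j}/\nu(S_j)]$ lies in $\mathcal P$ and $\ip p\eta\ge\alpha$, which is impossible. So $\nu(S_j)=o(r_j^2)$, and the same holds for $\{\log(g_j/f_j)<-\alpha\}$. Since $|\log(g_j/f_j)|\le\Lambda$, setting the representative to zero on these sets does not change $\eta$. Hence $\amp(\eta)\le\alpha$.

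The discs yield a $k$-dimensional subspace $L\subset H$ such that $\amp(v)\le\epsilon_0|v|$ on $L$, and such that the unit ball of $L$ lies within distance $\epsilon_0$ of $T$. Let $\pi$ be the orthogonal projection onto $L$. Let $T_1=\{\omega\in T:|\omega|\le2\}$, and let $a_1$ be a bound for $a$ on $T_1$ that depends only on $b$. Then
\begin{equation}\label{eq:span}
\mbox{for each unit vector $v\in L$ there is $\omega\in T_1$ with $\ip v\omega\ge1/2$.}
\end{equation}
In particular, $\conv\pi(T_1)$ contains the ball of radius $1/2$ in $L$.

\medskip\noindent{\bf Step 2: An excluded configuration.}
There cannot be a $(k+1)$-dimensional subspace $L'\subset H$ and points $\eta_s\in T$ such that
\begin{equation}\label{eq:excl}
\sup_{w\in L',\ |w|\le s}\dist(\eta_s+w,T)=o(s)\qquad(s\to0).
\end{equation}
Such an $L'$ would lie in the closed linear span of $T$. After an arbitrarily small perturbation, we may take it in the linear span itself, with the left side of \eqref{eq:excl} at most $\epsilon_0s/8$ for small $s$. An orthonormal basis of $L'$ then has representatives with sup norms $O(1/r_j)$.

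Fix $s$ small enough, and let $(g_j)$ correspond to $\eta_s$. For most $j$, the span of the representatives gives a $(k+1,\epsilon_0/4)$-disc for $(g_j,sr_j)$. The distance condition transfers because it suffices to check it on a finite net. This contradicts the failure of (i) for large $j$.

\medskip\noindent{\bf Step 3: One-sided convexity.}
For $\kappa>0$, let $U_\kappa$ be the convex set of $u=[u_j]$ with $f_j+r_ju_j\ge\kappa$ for most $j$. Let $U=\bigcup_{\kappa>0}U_\kappa$. We claim that for each finitely supported probability measure $\rho$ on $T$, there is $\zeta\in T$ with
\begin{equation}\label{eq:dom}
J_u(\zeta)\ge\int J_u\,d\rho\qquad\mbox{for all }u\in U .
\end{equation}
For $u\in U$, the function $\xi_j=f_j+r_j(u_j-f_j\int u_j)$ is a probability density for most $j$. If $\eta\in T$ corresponds to $(g_j)$, then
\[
\lim r_j^{-2}\int\xi_j\log(g_j/f_j)=J_u(\eta).
\]
Fix a large $A$, and apply Lemma \ref{lem:steer} at $(f_j,r_j)$ to representatives of the atoms of $\rho$. Letting $j\to\infty$ and then $\tau\to\infty$ gives $\lim r_j^{-2}\min_\M\Psi\le0$. By \eqref{eq:coerce}, the minimizers define a point $\zeta_A\in T$. It satisfies \eqref{eq:dom} for all $u\in U$ with $|u|<A/(1+b)$. The choice $u=0$ gives $a(\zeta_A)\le\int a\,d\rho$. So $\zeta_A$ has a limit point $\zeta$ as $A\to\infty$, and this point satisfies \eqref{eq:dom}.

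Put $U^0=U_{1/(2b)}$. If $\amp(v)<1/(2b)$, then $U^0$ contains $v$, $p+v$ and $u+v$, for any $p\in\mathcal P$ and any convex combination $u$ of vectors $\eta^*$.

Let $u\in U^0$, let $\eta$ maximize $J_u$ on $T$, and let $\eta'\in T$. Take $\zeta$ from \eqref{eq:dom} for the measure with equal masses at $\eta$ and $\eta'$. With $\vartheta=1/(4b^2)$, we can write $u=(1-\vartheta)u'+\vartheta\zeta^*$ with $u'\in U$. Applying \eqref{eq:dom} to $u'$ and \eqref{eq:self} to $\zeta^*$,
\[
J_u(\eta)\ge J_u(\zeta)\ge\tfrac12J_u(\eta)+\tfrac12J_u(\eta')+c\big(|\zeta-\eta|^2+|\zeta-\eta'|^2\big).
\]
Thus $J_u(\eta)-J_u(\eta')\ge c|\eta-\eta'|^2$. The maximizer is therefore unique, and we call it $\hat\eta(u)$. Adding this inequality for two points $u,\tilde u\in U^0$ gives
\begin{equation}\label{eq:mono}
c|\hat\eta(u)-\hat\eta(\tilde u)|^2\le\ip{u-\tilde u}{\hat\eta(u)-\hat\eta(\tilde u)} .
\end{equation}
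So $\hat\eta$ is Lipschitz on $U^0$. The function $h(u)=\max_TJ_u$ satisfies
\[
\ip{\tilde u-u}{\hat\eta(u)}\le h(\tilde u)-h(u)\le\ip{\tilde u-u}{\hat\eta(\tilde u)},
\]
so its derivative within $U^0$ is $\hat\eta$. By \eqref{eq:self}, $\hat\eta(\eta^*)=\eta$.

\medskip\noindent{\bf Step 4: The limit set is a graph near the origin.}
Put $R_1=4(2\Lambda+a_1)+1$. Choose $R_2\ge1$, depending only on $b$, so that $a(\eta)\le\Lambda+R_1/4$ implies $|\eta|\le R_2$. We claim that $\pi$ is injective on
\[
T_2=\{\eta\in T:|\eta|\le R_2,\ |\pi\eta|\le1/4\}.
\]
Suppose that $\eta_0\ne\eta_1$ in $T_2$ have the same projection. Put $\bar\eta=(\eta_0+\eta_1)/2$ and $u_s=(1-s)\eta_0^*+s\eta_1^*$. On the cylinder $\{v\in L:|v|\le R_3\}\times[0,1]$, consider
\[
G(v,s)=h(u_s+v)-\ip{u_s+v}{\bar\eta}.
\]
By \eqref{eq:span}, $G(v,s)\ge|v|/4-C$, while $G(0,0)\le C$. Choose $R_3\ge R_1$, depending only on $b$, so that $G(v,s)>G(0,0)$ when $|v|=R_3$. Now fix $\epsilon_0\le1/8$ so small that
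\[
\epsilon_0R_3<1/(2b),\qquad 4b\,a_1\epsilon_0\le1/8 .
\]
Then $u_s+v\in U^0$ throughout the cylinder.

Since $\ip v{\eta_0-\bar\eta}=0$ for $v\in L$, the bound $h(u_0+v)\ge J_{u_0+v}(\eta_0)$ gives $G(v,0)\ge G(0,0)$. Likewise $G(v,1)\ge G(0,1)$. By \eqref{eq:mono},
\[
\partial_sG(0,1)=-\partial_sG(0,0)=\tfrac12\ip{\eta_1^*-\eta_0^*}{\eta_1-\eta_0}>0 .
\]
The minimum of $G$ is therefore strictly below its minimum on the boundary of the cylinder. This remains true after a small linear function is added to $G$. So the image of the interior under $\nabla G$ contains a neighborhood of $0$ in $\R^{k+1}$.

Now $\nabla G$ is a continuous affine function of the Lipschitz map $(v,s)\mapsto\hat\eta(u_s+v)\in T$. By Appendix A, that map has an injective derivative at some interior point. This produces the configuration \eqref{eq:excl}, and the contradiction proves the claim.

\medskip\noindent{\bf Step 5: Small vectors have small amplitude.}
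Let $p\in\mathcal P$, and let $y\in L$ with $|y|\le1/4$. Minimize $h(p+v)-\ip vy$ over $v\in L$ with $|v|\le R_1$. The value at $0$ is at most $\Lambda$. By \eqref{eq:span}, the value on the boundary is at least $R_1/4-\Lambda-a_1>\Lambda$. So the minimizer $v$ is interior, and $\eta=\hat\eta(p+v)$ satisfies $\pi\eta=y$.

From $J_{p+v}(\eta)\ge J_{p+v}(0)=0$ we get $a(\eta)\le\Lambda+R_1/4$. Hence $\eta$ is the unique point of $T_2$ above $y$, whichever $p$ was used. Since $\eta$ maximizes $J_{p+v}$, we conclude that
\begin{equation}\label{eq:concave}
J_p(\eta)\ge\int J_p\,d\rho
\end{equation}
for all $\eta\in T_2$, all $p\in\mathcal P$, and all finitely supported probability measures $\rho$ on $T$ whose mean projects to $\pi\eta$.

Let $\eta\in T$ with $0<|\eta|\le1/4$, and put $s=2|\pi\eta|$. By Step 4, $0<s\le1/2$. Choose finitely supported probability measures $\sigma_\pm$ on $T_1$ whose means project to $\pm\pi\eta/s$. Write $\mathsf d_\eta$ for a unit mass at $\eta$. Apply \eqref{eq:concave} at $\eta$ with $\rho=(1-s)\mathsf d_0+s\sigma_+$, and at $0$ with $\rho=(\mathsf d_\eta+s\sigma_-)/(1+s)$. The two inequalities give $|J_p(\eta)|\le s(\Lambda+a_1)$. By \eqref{eq:dual},
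\begin{equation}\label{eq:amp}
\amp(\eta)\le C\big(|\pi\eta|+|\eta|^2\big)\qquad(\eta\in T,\ |\eta|\le1/4).
\end{equation}

\medskip\noindent{\bf Step 6: Approximate convexity.}
Let $\rho$ have mean $\bar\eta$, and take $\zeta$ from \eqref{eq:dom}. Suppose that $\amp(\zeta-\bar\eta)\le\alpha$, where $\alpha>0$. The choices $u=0$ and $u=(\bar\eta-\zeta)/(4b\alpha)$ in \eqref{eq:dom} give
\begin{equation}\label{eq:two}
a(\zeta)\le\int a\,d\rho,\qquad|\zeta-\bar\eta|^2\le4b\alpha\int a\,d\rho .
\end{equation}
If $\rho$ is supported in $\{|\eta|\le s\}$ with $s\le c$, then $|\zeta|\le Cs$, and \eqref{eq:amp} permits $\alpha=Cs$. Therefore
\begin{equation}\label{eq:convex}
\dist(x,T)\le Cs^{3/2}\qquad\mbox{for }x\in\conv\{\eta\in T:|\eta|\le s\},\quad s\le c .
\end{equation}

Next let $v\in L$ be a unit vector, take $\omega$ from \eqref{eq:span}, and let $\rho=(1-s)\mathsf d_0+s\mathsf d_\omega$ with $s\le c$. Then $|\zeta|^2\le Cs$. Using in \eqref{eq:dom} all $u\in L$ of norm $1/(4b\epsilon_0)$, we get
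\[
|\pi(\zeta-s\omega)|\le4b\epsilon_0a_1s\le s/8 .
\]
So \eqref{eq:amp} gives $\amp(\zeta-s\omega)\le Cs$, and \eqref{eq:two} gives $|\zeta-s\omega|\le Cs$. We have found
\begin{equation}\label{eq:linear}
\zeta\in T\quad\mbox{with}\quad|\zeta|\le Cs\quad\mbox{and}\quad\ip v\zeta\ge3s/8 .
\end{equation}

\medskip\noindent{\bf Step 7: The tangent plane.}
Let $c_1$ be a small constant, and let $\eta\in T$ with $|\eta|\le c_1$. Put $\eta_0=\eta$. By \eqref{eq:convex}, choose successively $\eta_{m+1}\in T$ within $C|\eta_m|^{3/2}$ of $\eta_m/2$. The vectors $x_m=2^m\eta_m$ satisfy
\[
|x_{m+1}-x_m|\le C2^{-m/2}|x_m|^{3/2}.
\]
By induction, $|x_m|\le2|\eta|$. So $x_m$ converges to a vector $w(\eta)$, with
\begin{equation}\label{eq:w}
|x_m-w(\eta)|\le C2^{-m/2}|\eta|^{3/2}.
\end{equation}
By \eqref{eq:amp} and lower semicontinuity, $\amp(w(\eta))\le C$. For $2^{-m-1}<s\le2^{-m}$, the vector $sx_m$ is a convex combination of $0$ and $\eta_m$. Hence \eqref{eq:convex} and \eqref{eq:w} give $\dist(sw(\eta),T)\le C(s|\eta|)^{3/2}$.

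Let $W$ be the convex hull of all the vectors $w(\eta)$, and let $V$ be its linear span. Note that $0\in W$. Another application of \eqref{eq:convex} gives
\[
\dist(sx,T)\le Cs^{3/2},\qquad\amp(x)\le C\qquad(x\in W,\ 0<s\le1).
\]
If $\dim V>k$, then $W$ contains a ball of dimension $k+1$, which produces \eqref{eq:excl}. So $\dim V\le k$.

Apply \eqref{eq:linear} with a small fixed $s=s_0$, and then \eqref{eq:w} with $m=0$. For each unit $v\in L$ this gives $w\in W$ with $\ip vw\ge s_0/4$. So $\pi(W)$ contains the ball of radius $s_0/8$ in $L$. It follows that $\dim V=k$, that $\pi$ is injective on $V$, and that $W$ contains the ball of radius $s_0/8$ in $V$. We conclude that for $x\in V$ and $\eta\in T$ of norm at most $c$,
\begin{equation}\label{eq:plane}
\amp(x)\le C|x|,\qquad\dist(x,T)\le C|x|^{3/2},\qquad\dist(\eta,V)\le C|\eta|^{3/2}.
\end{equation}
None of the constants depends on the sequence $(f_j,r_j)$.

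\medskip\noindent{\bf Step 8: Return to the model.}
Choose representatives of an orthonormal basis of $V$ with sup norms at most $C/r_j$, and let $V_j$ be their span. If $\delta\le c$, then \eqref{eq:plane} implies the following for most $j$. The space $V_j$ gives a $(k,C\sqrt\delta)$-disc for $(f_j,\delta r_j)$. Also, every point of $\mathcal N$ within $\delta r_j$ of $\log f_j$ lies within $C\delta^{3/2}r_j$ of $\log f_j+V_j$.

For $v\in V_j$ with $\norm v\le\delta r_j$ we have $\norm v_\infty\le C\delta$, so
\[
\norm{f_je^v-f_j-f_jv}\le C\delta^2r_j .
\]
The exponential is Lipschitz on bounded intervals. The subspace $f_jV_j$ therefore shows that $\beta(f_j,\delta r_j/b)\le C\sqrt\delta$. With $\delta(\epsilon)=c\min(1,\epsilon^2)$, statement (ii) holds for most $j$. This contradiction proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}
If $\M$ is flat at $f$, let $n\to\infty$ and then $A\to\infty$ in \eqref{eq:upper}.

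For the converse, let $\M_0$ be the set of $f$ with $nE_fe_n^2\to0$. Let $k(f)$ be the largest $k$ with the following property: for some $A$, there are arbitrarily small $r$ and points $g\in\M\cap B(f,Ar)$ such that $(g,r)$ has a $(k,\epsilon_0/4)$-disc. For $f\in\M_0$ and any fixed $K$, all sufficiently small $r$ satisfy
\begin{equation}\label{eq:event}
(f,r)\mbox{ is $K$-good, and alternative (i) fails for }k=k(f).
\end{equation}

Take $\delta=\delta(\epsilon_0)$ and the corresponding $K$ from Lemma \ref{lem:key}. Fix $k$ and a rational $r_0>0$. Let $S$ be the set of $f\in\M_0$ with $k(f)=k$ for which \eqref{eq:event} holds for all $r\le r_0$. Countably many such sets cover $\M_0$.

Suppose that $f\in S$ and that $(f,r)$ has a $(k,\epsilon_0)$-disc for some $r\le r_0$. By Lemma \ref{lem:key} and induction, so does $(f,\delta^mr)$ for every $m$. Given $\epsilon>0$, apply the lemma again with $\epsilon$ and $\delta(\epsilon)$, using \eqref{eq:event} for the new value of $K$. This gives $\beta(f,\delta(\epsilon)\delta^mr/b)\le\epsilon$ for all large $m$. By \eqref{eq:scale}, $\limsup_{s\to0}\beta(f,s)\le2\epsilon/\delta$. Hence $\M$ is flat at $f$.

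Let $S'$ consist of the remaining points of $S$, and let $f\in S'$. By the definition of $k(f)$, there are arbitrarily small $r$ and points $g\in\M\cap B(f,Ar)$ such that $(g,r)$ has a $(k,\epsilon_0/4)$-disc. By \eqref{eq:move}, the ball $B(g,\epsilon_0r/(4b))$ misses $S'$. By the doubling property, its interior carries a fixed fraction of the measure of $B(f,(A+1)r)$. So no point of $S'$ is a density point of the closure of $S'$. Therefore $S'$ is $\Pi$-null. \qed

\subsection{Proof of Theorem \ref{thm:cum}}
Write $B_n$ for the second sum in the theorem. Let $A$ be a positive integer. For $t\ge A^2$, \eqref{eq:scale} gives $\beta(f,At^{-1/2})\le3\beta(f,\lfloor t/A^2\rfloor^{-1/2})$. Summing \eqref{eq:upper} and using $\beta\le1$,
\[
\sum_{t\le n}E\Delta_t\le C_A(B_n+1)+CA^{-2}\log n .
\]
So the second condition implies the first.

Now assume the first condition, and take all limits along the given sequence of $n$. Let $\lambda_n$ be the measure on $\M\times\mathbb Z$ that is the product of $\Pi$ and the uniform law on $\{1,\ldots,\lfloor\log_4n\rfloor\}$. Each $t$ lies in at most $C_K$ of the intervals $[4^m,K4^m)$. Markov's inequality therefore gives, for fixed $K$ and $\ell$,
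\begin{equation}\label{eq:bad}
\lambda_n\{(f,m):(f,2^{\ell-m})\mbox{ is not $K$-good}\}\to0 .
\end{equation}

For $\mathcal B\subset\M\times\mathbb Z$, define two open neighborhoods:
\begin{align*}
\mathcal B^A&=\{(f,m):\ |m-m'|<A,\ \norm{f-f'}<A2^{-m}\mbox{ for some }(f',m')\in\mathcal B\},\\
\mathcal B^\circ&=\{(f,m):\ \norm{f-f'}<\epsilon_02^{-m}/(4b)\mbox{ for some }(f',m)\in\mathcal B\}.
\end{align*}
Taking a maximal separated subset of each level of $\mathcal B$ and using the doubling property, we get
\begin{equation}\label{eq:transport}
\lambda_n(\mathcal B^A)\le C_A\lambda_n(\mathcal B^\circ)+o(1).
\end{equation}

Fix $\epsilon>0$, and let $\mathcal F=\{(f,m):\beta(f,2^{-m})>\epsilon\}$. Let $\mathcal D_k$ be the set of $(f,m)$ such that $(f,r)$ has a $(k,\epsilon_0/4)$-disc for some $r\in[2^{-m},2^{1-m})$. We prove by downward induction on $k$ that
\begin{equation}\label{eq:ind}
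\lambda_n(\mathcal D_k^A\cap\mathcal F^A)\to0\qquad\mbox{for every }A .
\end{equation}
For large $k$ the set $\mathcal D_k$ is empty. Assume \eqref{eq:ind} for $k+1$, and fix $A$. Below, $A_1$, $A_2$ and $A_3$ depend on $A$, and $\epsilon'>0$ depends on $A$ and $\epsilon$.

We have $\mathcal D_k^A\cap\mathcal F^A\subset\mathcal B^A$, where $\mathcal B=\mathcal D_k\cap\mathcal F^{A_1}$. By \eqref{eq:transport}, it suffices to show that $\lambda_n(\mathcal B^\circ)\to0$. Every $(f,m)\in\mathcal B^\circ$ lies in $\mathcal F^{A_2}$. By \eqref{eq:move} and \eqref{eq:scale}, it satisfies
\begin{equation}\label{eq:both}
(f,2^{-m})\mbox{ has a $(k,\epsilon_0)$-disc},\qquad\beta(f,A_32^{-m})>\epsilon' .
\end{equation}

Choose a positive integer $\ell_0$ with $bA_32^{-\ell_0}\le\delta(\epsilon')$, and let $\ell_1>\ell_0$. Call $(f,m)\in\mathcal B^\circ$ \emph{initial} if $(f,m-\ell)\notin\mathcal B^\circ$ for all $\ell_0\le\ell\le\ell_1$. For fixed $f$, any $\ell_1$ consecutive values of $m$ include at most $\ell_0$ initial ones. The initial points thus have measure at most $\ell_0/\ell_1+o(1)$.

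If $(f,m)\in\mathcal B^\circ$ is not initial, then $(f,2^{\ell-m})$ has a $(k,\epsilon_0)$-disc for some $\ell\in[\ell_0,\ell_1]$. Apply Lemma \ref{lem:key} to this pair, with $\epsilon'$ and $\delta=bA_32^{-\ell}$, choosing one $K$ for all these $\ell$. Alternative (ii) contradicts \eqref{eq:both}. So either the pair is not $K$-good, or (i) holds. In the latter case $(f,m)\in\mathcal D_{k+1}^{A_4}\cap\mathcal F^{A_4}$, for some $A_4$ independent of $f$ and $m$. Both events have measure tending to zero, by \eqref{eq:bad} and the induction hypothesis. Letting $\ell_1\to\infty$ proves \eqref{eq:ind}.

Since $\mathcal D_0=\M\times\mathbb Z$, we obtain $\lambda_n(\mathcal F)\to0$ for each $\epsilon$. Finally, $\beta\le1$, and $\beta(f,t^{-1/2})\le4\beta(f,2^{-m})$ for $4^m\le t<4^{m+1}$. Hence $B_n=o(\log n)$. \qed

\subsection{Proof of Proposition \ref{prop:lan}}
Fix $A\ge1$. By flatness, $f+A(g_n-f)$ lies within $o(n^{-1/2})$ of some $g_n'\in\M$. Wherever $|g_n-f|>2b/A$, we have
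\[
|f+A(g_n-f)-g_n'|\ge A|g_n-f|/2 .
\]
Hence $n\int(g_n-f)^21\{|g_n-f|>2b/A\}\to0$. As $A$ is arbitrary, the centered variables $Y_{ni}=v_n(X_i)/\sqrt n$ satisfy Lindeberg's condition. It follows that $\max_i|Y_{ni}|\to0$ and $\sum_iY_{ni}^2-\int v_n^2f\to0$ in probability. A second-order expansion of $\sum_i\log(1+Y_{ni})$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:rect}}
Suppose that $\beta(f,r)<\epsilon\le1/8$ with $r\le1$, as witnessed by a subspace of dimension $k$. As for discs, $k\le C$. The set $\M\cap B(f,r)$ is covered by $C\epsilon^{-k}$ balls of radius $2\epsilon r$. The set $\M\cap B(f,2r)$ contains $c\epsilon^{-k}$ points that are $\epsilon r$-separated. Ahlfors regularity gives $\epsilon^{-|k-D|}\le C$. For small $\epsilon$ this forces $k=D$, which proves the first assertion.

Let $D$ be an integer. The set $S$ of flat points is Borel, by \eqref{eq:scale} and the semicontinuity of $\beta$. Let $f\in S$ be a density point of $S$. The lower $D$-density of $S$ at $f$ is positive, and $\mathcal H^D|_S$ and $\mathcal H^D|_\M$ have the same tangents at $f$. By Ahlfors regularity, their supports are pointed Gromov--Hausdorff limits of rescalings of $\M$. By flatness and the first paragraph, these limits are isometric to $\R^D$. Bate's theorem shows that $S$ is rectifiable.

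Conversely, let $\psi:\Theta\to\M$ be bi-Lipschitz on a compact set $\Theta\subset\R^D$. For almost every $f=\psi(\theta)$, the point $\theta$ is a density point of $\Theta$, the map $\psi$ has an injective derivative at $\theta$, and $f$ is a $\Pi$-density point of $\psi(\Theta)$. Let $V$ be the range of the derivative. The first two properties give $\dist(f+v,\M)=o(\norm v)$ for $v\in V$. By the third, every point of $\M\cap B(f,r)$ is within $o(r)$ of some $\psi(\theta')$. Then $|\theta'-\theta|=O(r)$, so that point is within $o(r)$ of $f+V$. Thus $\M$ is flat at $f$. \qed

\subsection{Proof of Corollary \ref{cor:code}}
By the chain rule and Lemma \ref{lem:loc},
\[
\sum_{t=0}^{n-1}E_f\KL(f\|q_t)=-E_f\log\int L_n\,d\Pi=\frac D2\log n+O(1),
\]
uniformly in $f$. With relative entropy as the divergence, the smallest redundancy of a plug-in sequence is $R_n(q)+\sum_{t<n}E\Delta_t$.

In case (1), Proposition \ref{prop:rect} and dominated convergence give the second condition of Theorem \ref{thm:cum}, so the last sum is $o(\log n)$. In case (2), $\beta$ is bounded away from zero at small scales, so that condition fails along every sequence. Theorem \ref{thm:cum} then gives $\liminf_n(\log n)^{-1}\sum_{t<n}E\Delta_t>0$. \qed

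\end{document}
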